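\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A direct proof of the generalization bound\\
for the Gibbs algorithm at low temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a direct proof of Maurer's high probability bound for a single
hypothesis drawn from the Gibbs posterior, with the same assumptions and
constants. One line shows that, wherever the bound fails, the posterior density
lies below a function of integral $\delta$, and the theorem follows. No
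PAC-Bayesian bound is derived or invoked, and the partition function does not
appear. The pointwise inequality behind the proof is shown to be equivalent to
the theorem. The same proof covers the extension to other stochastic
algorithms, whose original statement needs a correction.
\end{abstract}

\section{Introduction}

A learning algorithm which fits its training sample closely may or may not do
well on new data. The Gibbs algorithm is a convenient model for this problem.
It reweights a prior exponentially in the empirical error, and the inverse
temperature $\beta$ determines how close the fit is. Bounds of order $\beta/n$,
with $n$ the sample size, say nothing once $\beta>n$. \citet[Theorem
3.1]{maurer2025} gave a bound which can remain informative in this range. It
controls the generalization gap of a single sampled hypothesis by the prior
mass of the hypotheses which fit the sample about as well or better.

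The original proof is already short, and we know of no simpler one in the
literature. It has two stages. The first derives a disintegrated PAC-Bayesian
bound, which contains the partition function. The second estimates the
partition function in order to remove it again.

The proof given here has one stage, and rests on the following observation. If
many hypotheses are almost as good as $h$, then they all have almost as much
posterior density as $h$. Since the total mass is one, the density at $h$ must
be small. At a point where the bound fails this gives exactly the estimate
needed to make the failure probability at most $\delta$.

After fixing notation we state and prove the theorem in Section
\ref{sec:main}. The proof is complete there and uses no external result.
Section \ref{sec:interpretation} shows that its one estimate cannot be avoided,
Section \ref{sec:beyond} applies it to other stochastic algorithms, and Section
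\ref{sec:related} describes the origins of the ideas.

\section{Preliminaries}\label{sec:prelim}

The setting is that of \citet{maurer2025}. We are given probability spaces
$(\cX,\Sigma,\mu)$ of \textit{data} and $(\cH,\Omega,\pi)$ of
\textit{hypotheses}, where $\pi$ is the \textit{prior}, and a measurable loss
$\ell:\cH\times\cX\to[0,\infty)$. For a sample $\x\in\cX^n$ the empirical loss
and its distribution function under the prior are
\[
\hat L(h,\x)=\frac1n\sum_{i=1}^n\ell(h,x_i),
\qquad
\hat\varphi(t,\x)=\pi\{g:\hat L(g,\x)\le t\}.
\]
We write $\nu=\pi\otimes\mu^n$ and set $\ln(1/0)=\infty$.

A \textit{posterior density} is a measurable $p:\cH\times\cX^n\to[0,\infty)$
with $\int p(g,\x)\,d\pi(g)=1$ for every $\x$. If we draw $\x\sim\mu^n$ and then
$h$ from $p(\cdot,\x)\,d\pi$, an event $B\subseteq\cH\times\cX^n$ has
probability $\rho(B)=\int_B p\,d\nu$.

The \textit{Gibbs posterior} $\hat G_\beta(\x)$, for $\beta>0$, is the case in
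which $p(\cdot,\x)$ is proportional to $e^{-\beta\hat L(\cdot,\x)}$. Thus, for
every real $r$,
\begin{equation}\label{eq:ratio}
\hat L(g,\x)\le\hat L(h,\x)+r
\quad\Longrightarrow\quad
p(g,\x)\ge e^{-\beta r}p(h,\x).
\end{equation}

\section{A generic generalization bound}\label{sec:main}

The following is Theorem 3.1 of \citet{maurer2025}. One may think of $F$ as a
rescaled generalization gap.

\begin{theorem}\label{thm:main}
For every measurable $F:\cH\times\cX^n\to\R$ and every $\delta>0$, the
inequality
\begin{equation}\label{eq:main}
F(h,\x)\le
\inf_{r\in\R}\left[\beta r+\ln\frac{1}{\hat\varphi(\hat L(h,\x)+r,\x)}\right]
+\ln\E_{\x}\E_{g\sim\pi}\big[e^{F(g,\x)}\big]+\ln\frac1\delta
\end{equation}
fails with probability at most $\delta$ when $\x\sim\mu^n$ and
$h\sim\hat G_\beta(\x)$.
\end{theorem}

\begin{proof}
The claim is trivial if $\int e^F d\nu=\infty$, and it is unchanged when a
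constant is added to $F$. So assume $\int e^F d\nu=\delta$, which makes the last
two terms cancel.

Let $B$ be the set where (\ref{eq:main}) fails. If $(h,\x)\in B$, then for some
$r$ the set $A=\{g:\hat L(g,\x)\le\hat L(h,\x)+r\}$ satisfies
$e^{-\beta r}\pi(A)>e^{-F(h,\x)}$, and by (\ref{eq:ratio})
\begin{equation}\label{eq:chain}
1\;\ge\;\int_A p(g,\x)\,d\pi(g)
\;\ge\;p(h,\x)\,e^{-\beta r}\pi(A)
\;\ge\;p(h,\x)\,e^{-F(h,\x)}.
\end{equation}
So $p\le e^F$ on $B$, and $\rho(B)=\int_B p\,d\nu\le\int e^F d\nu=\delta$.
\end{proof}

For comparison, the original argument forms the auxiliary variable
$F+\beta\hat L+\ln Z_\beta$, where $Z_\beta$ is the partition function. It
applies the exponential Markov inequality to this variable under $\rho$,
computes the resulting exponential moment by a change of measure, and rearranges
to get a PAC-Bayesian bound. It then bounds $Z_\beta$ from below on a sublevel
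set of the loss and substitutes. Of these steps we keep only the restriction to
a sublevel set, in the form of the first two inequalities of (\ref{eq:chain}).
The rest is replaced by the normalization of $F$ and the monotonicity of the
integral.

We write $\Lambda_\beta(h,\x)$ for the infimum in (\ref{eq:main}), and close the
section with two remarks.

\medskip
1. The number $r$ may have either sign and may depend on $(h,\x)$ in any way,
because it has disappeared before we integrate over $B$. In particular the
infimum need not be attained, and no measurable choice of $r$ is required.

\medskip
2. The statement of the theorem presupposes that $\Lambda_\beta$ is a real
random variable, which is easily checked. The function $\hat\varphi(t,\x)$
vanishes for $t<0$ and tends to $1$ as $t\to\infty$, so
$-\beta\hat L\le\Lambda_\beta<\infty$. It is jointly measurable by Tonelli's
theorem. It is also non-decreasing in $t$, so approximating $r$ from above shows
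that the infimum may be taken over the rationals.

\section{Interpretation of Theorem \ref{thm:main}}\label{sec:interpretation}

Taken for all $r$, the first two inequalities of (\ref{eq:chain}) say that
$p\le e^{\Lambda_\beta}$. One may ask whether some other proof could do without
this fact. The next proposition shows that it is the entire content of the
theorem.

\begin{proposition}\label{prop:converse}
Let $p$ be any posterior density and let $C:\cH\times\cX^n\to\R$ be measurable.
The following are equivalent.

(i) $p\le e^C$ holds $\nu$-almost everywhere.

(ii) For every measurable $F:\cH\times\cX^n\to\R$ and every $\delta>0$,
\[
\rho\left\{F>C+\ln\int e^F d\nu+\ln\frac1\delta\right\}\le\delta .
\]
\end{proposition}

\begin{proof}
Assume (i). As before we may take $\int e^F d\nu=\delta$. The event in (ii) is
then $\{F>C\}$, on which $p\le e^F$ almost everywhere, so its probability is at
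most $\delta$.

If (i) fails, then $D=\{p>e^C\}$ has $\nu(D)>0$, and we can choose $\delta$ with
$\int_D e^C d\nu<\delta<\rho(D)$. Let $F=C$ on $D$ and $F=-k$ elsewhere, with
$k$ so large that $\int e^F d\nu<\delta$. The event in (ii) then contains $D$, so
its probability exceeds $\delta$.
\end{proof}

With $C=\Lambda_\beta$, statement (ii) is Theorem \ref{thm:main}. Every proof of
the theorem therefore establishes $p\le e^{\Lambda_\beta}$ almost everywhere,
explicitly or not. The proof above consists of this inequality and one
integration.

\section{Beyond the Gibbs algorithm}\label{sec:beyond}

Since the Gibbs posterior entered only through (\ref{eq:ratio}), other
algorithms need no separate argument.

\begin{theorem}\label{thm:beyond}
Let $p$ be a posterior density, let $\gamma:\cX^n\to[0,\infty)$ be measurable,
and let $R$ be either $\R$ or $[0,\infty)$. Suppose that (\ref{eq:ratio}) holds
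with $\gamma(\x)$ in place of $\beta$ for all $g,h,\x$ and all $r\in R$. Then
for every measurable $F:\cH\times\cX^n\to\R$ and every $\delta>0$, with
$\rho$-probability at least $1-\delta$,
\[
F(h,\x)\le
\inf_{r\in R}\left[\gamma(\x)r+\ln\frac{1}{\hat\varphi(\hat L(h,\x)+r,\x)}\right]
+\ln\int e^F d\nu+\ln\frac1\delta .
\]
\end{theorem}

\begin{proof}
In the proof of Theorem \ref{thm:main} read $\gamma(\x)$ for $\beta$ and take
$r\in R$.
\end{proof}

Theorem 6.1 of \citet{maurer2025} concerns densities
$p(h,\x)=q(\hat L(h,\x),\x)$, where $\ln q(\cdot,\x)$ is non-increasing and
$\gamma(\x)$-Lipschitz on $[0,\infty)$. For these, $r\ge0$ and
$\hat L(g,\x)\le\hat L(h,\x)+r$ imply
\[
p(g,\x)\ge q(\hat L(h,\x)+r,\x)\ge e^{-\gamma(\x)r}p(h,\x),
\]
so Theorem \ref{thm:beyond} applies with $R=[0,\infty)$.

That result is stated there with the infimum over all of $\R$. For negative $r$,
however, the Lipschitz condition gives $\gamma(\x)|r|$ instead of $\gamma(\x)r$,
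and the unrestricted statement can fail. Take $\cH=\{0,1\}$ with the uniform
prior, $\ell(h,x)=h$, $q(t,\x)=\min\{1,e^{-3(t-1)}\}$ and $\gamma=3$, so that the
posterior equals the prior. Let $F=0$ and $\delta=1/4$. At $h=1$ the choice
$r=-1$ makes the right-hand side $-3+\ln2+\ln4<0$, so the bound is violated with
probability at least $1/2$. This does not affect the Gibbs posterior, which
satisfies (\ref{eq:ratio}) for all real $r$, even when the temperature depends
on the sample.

\section{Related work}\label{sec:related}

Theorem \ref{thm:main}, and the use of a sublevel set of the empirical loss in
its proof, are due to \citet{maurer2025}. The first stage of his proof is a case
of the disintegrated PAC-Bayesian bound of \citet[Theorem 1
(i)]{rivasplata2020}, which has predecessors in \citet{catoni2007} and
\citet{blanchard2007}. The implication from (i) to (ii) in Proposition
\ref{prop:converse} is a form of that bound. The later work of
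\citet{maurer2026} keeps the first stage and writes the logarithm of the
partition function as an integral over inverse temperatures.

Normalizing constants have been eliminated by comparison before.
\citet{mcsherry2007} compare bad outputs of the exponential mechanism with a set
of nearly optimal ones. \citet{viallard2024} compare the sampled hypothesis with
a second one drawn from the prior, and obtain a bound with $\ln(4/\delta^2)$ in
place of $\ln(1/\delta)$.

Bounding the probability of an event by bounding the density on it is the
classical likelihood ratio argument, a close relative of Markov's inequality. It
gives the error bounds for the sequential test of \citet{wald1945}, the
competitive optimality of the Shannon code \citep{cover2006}, and Barron's
no-hypercompression inequality \citep[see][]{grunwald2007}. In learning theory
\citet{blanchard2007} integrate the posterior density over the bad event,
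decomposing it into level sets, and \citet{hellstrom2020} obtain single-draw
bounds from the strong converse lemma of hypothesis testing. We claim none of
these devices as new.

\section{Conclusion and future directions}

The contribution of this note is to apply the sublevel set estimate directly at
the points where the bound fails. This reduces the proof of the low temperature
bound to one chain of inequalities and one integration, and the pointwise
estimate which remains is equivalent to the theorem.

Proposition \ref{prop:converse} also indicates where improvements can be sought.
No complexity term valid for all $F$ and $\delta$ can lie below $\ln p$ on a set
of positive measure. To go further one has to use properties of the particular
$F$, or change the reference measure.

\begin{thebibliography}{99}

\bibitem[Blanchard and Fleuret(2007)]{blanchard2007}
G.~Blanchard and F.~Fleuret.
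Occam's hammer.
In \emph{Conference on Learning Theory}, 2007.

\bibitem[Catoni(2007)]{catoni2007}
O.~Catoni.
\emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical
Learning}.
IMS Lecture Notes Monograph Series 56, 2007.

\bibitem[Cover and Thomas(2006)]{cover2006}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem[Gr\"unwald(2007)]{grunwald2007}
P.~Gr\"unwald.
\emph{The Minimum Description Length Principle}.
MIT Press, 2007.

\bibitem[Hellstr\"om and Durisi(2020)]{hellstrom2020}
F.~Hellstr\"om and G.~Durisi.
Generalization bounds via information density and conditional information
density.
arXiv:2005.08044, 2020.

\bibitem[Maurer(2025)]{maurer2025}
A.~Maurer.
Generalization of the Gibbs algorithm with high probability at low temperatures.
arXiv:2502.11071, 2025.

\bibitem[Maurer et~al.(2026)]{maurer2026}
A.~Maurer, E.~Mirzaei, and M.~Pontil.
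Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation
regime.
In \emph{International Conference on Machine Learning}, 2026.
arXiv:2510.06028.

\bibitem[McSherry and Talwar(2007)]{mcsherry2007}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2007.

\bibitem[Rivasplata et~al.(2020)]{rivasplata2020}
O.~Rivasplata, I.~Kuzborskij, C.~Szepesv\'ari, and J.~Shawe-Taylor.
PAC-Bayes analysis beyond the usual bounds.
In \emph{Advances in Neural Information Processing Systems}, 2020.
arXiv:2006.13057.

\bibitem[Viallard et~al.(2024)]{viallard2024}
P.~Viallard, R.~Emonet, A.~Habrard, E.~Morvant, and V.~Zantedeschi.
Leveraging PAC-Bayes theory and Gibbs distributions for generalization bounds
with complexity measures.
In \emph{International Conference on Artificial Intelligence and Statistics},
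2024. arXiv:2402.13285.

\bibitem[Wald(1945)]{wald1945}
A.~Wald.
Sequential tests of statistical hypotheses.
\emph{Annals of Mathematical Statistics}, 16(2):117--186, 1945.

\end{thebibliography}

\end{document}
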